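# ON THE ASYMPTOTIC PROBABILITY OF ERROR OF UNDERSMOOTHED KERNEL RULES

Claude

*Autonomous unpublished manuscript*

Consider the kernel discrimination rule in $R^d$ with the Student kernel $(1+\|z\|^2)^{-\beta/2}$, $\beta>d\ge2$, and a bandwidth too small for consistency: $nh^d\to c\in(0,\infty)$. We prove that its probability of error $L_n$ converges for every distribution and every finite number of classes, and that

$$\lim_{n\to\infty}L_n\le\Big(1+\frac{\sin\pi a}{\pi a}\Big)R^*,\qquad a=d/\beta,$$

where $R^*$ is the Bayes risk. For each $c$ this constant is the smallest possible. For the Cauchy kernel it is less than $1+1/d$. In contrast, the best constant for the Gaussian kernel is 2, and kernels of bounded support have none. For a general positive kernel we determine the excess of the best constant over 1 to within a universal factor.

*Key words and phrases.* Kernel rule, Cover–Hart inequality, Poisson shot noise, peakedness, Cauchy kernel.

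## 0. Introduction.

Let $(X,Y)$ take values in $R^d\times\{1,\dots,M\}$, $M\ge2$, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of it. Write $\mu$ for the law of $X$, $\eta_j(x)=P(Y=j\mid X=x)$, and $R^*=E\{1-\max_j\eta_j(X)\}$. The probability of error of an estimate $\hat Y$ is $L_n=P(\hat Y\ne Y)$. For two classes, Devroye (1981) studied the smallest $c_k$ such that the $k$-nearest neighbor estimate satisfies

$$\lim_{n\to\infty}L_n\le c_kR^*\qquad\text{for all distributions.}\tag{1}$$

The value $c_1=2$ goes back to Cover and Hart (1967). One has $c_3\approx1.3155$, and Devroye proved that $c_k-1\sim\alpha/\sqrt k$ with $\alpha=0.3399\ldots$.

The same paper treats the sphere estimate, a majority vote among the points within distance $h=h(n)$ of $X$, when

$$nh^d\to c\in(0,\infty).\tag{2}$$

This is the counterpart of keeping $k$ fixed. Devroye found $\lim L_n$ when $X$ has a square integrable density, and noted in his Remark 3 that no inequality like (1) holds. We ask whether this failure is unavoidable with the bandwidth (2), or whether other weights restore (1), and with which constant.

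By a *kernel* we mean a nonincreasing function $K:[0,\infty)\to[0,\infty)$ with $0<\int_{R^d}K(\|z\|)\,dz<\infty$. It is *positive* if it never vanishes. The kernel estimate at $x$ is the smallest $j$ that maximizes the score

$$N_j(x)=\sum_{i=1}^nK(\|X_i-x\|/h)\,I_{[Y_i=j]}.$$

Under (2), let $C(K)$ be the supremum of $\limsup L_n/R^*$ over all distributions with $R^*>0$. We show that $C(K)$ is finite exactly when $K$ is positive, and that it depends on neither $c$ nor $M$. Its values include the following.

| Kernel | $C(K)$ |
|---|---|
| bounded support | $\infty$ |
| $\exp(-r^\gamma)$, $\gamma>0$ | $2$ |
| $(1+r^\gamma)^{-\beta/\gamma}$, $0<\gamma\le d<\beta$ | $1+\dfrac{\sin(\pi d/\beta)}{\pi d/\beta}$ |

Thus $C(K)$ can be made arbitrarily close to 1, however small $c$ is. No smaller order of bandwidth allows this: if $\liminf nh^d=0$, no kernel has a constant below $1+1/e$.

Most earlier work concerns $h\to0$, $nh^d\to\infty$, where kernel estimates are consistent for all distributions; see Devroye and Wagner (1980), Spiegelman and Sacks (1980), and Greblicki, Krzyżak and Pawlak (1984). For a fixed sample, the Gaussian rule turns into the nearest neighbor rule as $h\to0$ (Specht, 1990).

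The closest later results concern the singular weights $\|X_i-x\|^{-\beta}$ and assume a density. Devroye, Györfi and Krzyżak (1998) proved consistency for $\beta=d$. For $\beta>d$ and labels flipped with probability $p$, Barzilai, Kornowski and Shamir (2025) bounded the excess error by a multiple of $p\log^{\beta/(\beta-d)}(1/p)$, under continuity assumptions. Singular weights are scale invariant and lead to stable laws, whose ratios have an explicit distribution (Lamperti, 1958). In that setting the number $\sin(\pi a)/(\pi a)$ is known as the probability that one weight exceeds the sum of all the others; see, e.g., Dhillon, Ganti, Baccelli and Andrews (2012).

A bounded kernel has no such invariance. The limit law of its scores changes with the density at $x$, so a bound for all distributions must hold at every Poisson intensity. Our main step is such a bound, with no loss in the constant.

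## 1. Definitions and lemmas.

In Sections 1 and 2, $K$ is a positive kernel. Let $\lambda$ be Lebesgue measure on $R^d$, let $\omega$ be the volume of the unit ball, and let $\nu$ be the image of $\lambda$ under $z\mapsto K(\|z\|)$. Then $\nu$ is an infinite measure on $(0,K(0)]$ with $\int w\,\nu(dw)<\infty$. For $t>0$ put

$$V(t)=\nu((t,\infty)),\qquad G(t)=\int\frac{w}{w+t}\,\nu(dw)=\int_0^\infty\frac{V(ty)}{(1+y)^2}\,dy.\tag{3}$$

The function $V$ is integrable, $G$ is convex and decreases to 0, and $tG(t)$ is increasing and bounded. Define

$$s^*=\sup_{t>0}\frac{V(t)}{G(t)},\qquad s_*=\liminf_{t\downarrow0}\frac{V(t)}{G(t)}.$$

Note that $s^*\le2$.

For $u>0$ let $S_u=\sum_iK(\|Z_i\|)$, where $\{Z_i\}$ is a Poisson process of intensity $u$ on $R^d$, and let $S_0=0$. Primes denote independent copies. For $u>0$ we have $0<S_u<\infty$ a.s., and

$$Ee^{-zS_u}=\exp\Big\{-u\int_0^\infty ze^{-zw}V(w)\,dw\Big\},\qquad z\ge0.\tag{4}$$

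An infinitely divisible law with infinite Lévy measure has no atoms (Sato, 1999, Theorem 27.4). In particular $S_u$ has none for $u>0$.

Finally, let $U$ be a right-continuous function on $(0,\infty)$ that decreases to 0, with $\int_0^1wU(w)\,dw<\infty$. We write $\Delta_U$ for a symmetric random variable with characteristic function $\exp(-\Psi_U)$, where

$$\Psi_U(\theta)=2\int_0^\infty(1-\cos\theta w)\,\{-dU(w)\}.$$

For example, $S_u-S_u'$ is distributed as $\Delta_{uV}$.

**LEMMA 1.** *For all $u>0$, $EG(S_u)=1/u$.*

**PROOF.** By the Mecke equation (Last and Penrose, 2018, Theorem 4.1),

$$1=E\sum_i\frac{K(\|Z_i\|)}{S_u}=u\int E\Big\{\frac{w}{w+S_u}\Big\}\,\nu(dw)=u\,EG(S_u).\qquad\square$$

The next lemma is Birnbaum's (1948) peakedness comparison, carried over to infinitely divisible laws.

**LEMMA 2.** *If $U\le\tilde U$ are as above and both are convex, then $P(\Delta_U>t)\le P(\Delta_{\tilde U}>t)$ for all $t>0$.*

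**PROOF.** Let $U_m$ be the greatest convex minorant of $\min(U,m/2)$. There is a symmetric variable $\xi$ with $P(\xi>w)=U_m(w)/m$ for $w>0$. It is unimodal, possibly with an atom at 0.

For each $\epsilon>0$ we have $U_m=U$ on $[\epsilon,\infty)$ when $m$ is large, because replacing $U$ on $(0,\epsilon)$ by a supporting line at $\epsilon$ gives a bounded convex minorant of $U$. The interval $(0,\epsilon]$ contributes at most $2\theta^2\int_0^\epsilon wU(w)\,dw$ to each of $\Psi_{U_m}(\theta)$ and $\Psi_U(\theta)$. Hence

$$m(1-E\cos\theta\xi)=\Psi_{U_m}(\theta)\to\Psi_U(\theta),$$

and the sum of $m$ independent copies of $\xi$ tends in law to $\Delta_U$.

Construct $\tilde\xi$ from $\tilde U$ in the same way. Since $U_m\le\tilde U_m$, $|\xi|$ is stochastically smaller than $|\tilde\xi|$. A sum $W$ of independent symmetric unimodal variables is symmetric and unimodal (Wintner's theorem; see Dharmadhikari and Joag-Dev, 1988, Chapter 1), so $P(|W+y|>t)$ is a nondecreasing function of $|y|$. Replacing the $m$ copies of $\xi$ by copies of $\tilde\xi$, one at a time, therefore never decreases the probability that the sum exceeds $t$ in absolute value. Letting $m\to\infty$ proves the claim at continuity points, and right continuity gives it for all $t$. $\square$

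**LEMMA 3.** *For all $b,t>0$, $P(\Delta_{bG}>t)\le bG(t)$.*

**PROOF.** Write $\Psi=\Psi_G$. We have

$$\frac w{w+t}=\int_0^\infty we^{-wy}e^{-ty}\,dy,\qquad\int_0^\infty(1-\cos\theta t)\,ye^{-ty}\,dt=\frac{\theta^2}{\theta^2+y^2}.$$

So, for $\theta>0$,

$$\Psi(\theta)=2\int\!\!\int_0^\infty\frac{\theta^2}{\theta^2+y^2}\,we^{-wy}\,dy\,\nu(dw)=2\int A(w\theta)\,\nu(dw),$$

where

$$A(\zeta)=\zeta\int_0^\infty\frac{e^{-\zeta y}}{1+y^2}\,dy=\int_0^\infty(1-e^{-\zeta y})\frac{2y}{(1+y^2)^2}\,dy.$$

The first expression shows that $A$ is continuous on $\operatorname{Re}\zeta\ge0$ and analytic inside, that $|A(\zeta)|\le\pi|\zeta|/2$, and that $\operatorname{Im}A(iy)=\frac\pi2ye^{-y}$ for $y>0$. The second, obtained by partial integration, shows that $\operatorname{Re}A\ge0$. Since $\int w\,\nu(dw)<\infty$, $\Psi$ extends continuously to the closed right half plane and analytically to its interior, with

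$$|\Psi(\theta)|=O(|\theta|),\qquad\operatorname{Re}\Psi\ge0,\qquad\operatorname{Im}\Psi(iy)=\pi y\int we^{-wy}\,\nu(dw).\tag{5}$$

As $G(0+)=\infty$, the variable $\Delta_{bG}$ has no atoms, and the inversion formula gives

$$P(\Delta_{bG}>t)=\frac1\pi\lim_{R\to\infty}\operatorname{Im}\int_0^Re^{i\theta t}\,\frac{1-e^{-b\Psi(\theta)}}{\theta}\,d\theta.$$

By (5), the fraction is bounded near 0 and is at most $2/|\theta|$ in modulus throughout the first quadrant. Cauchy's theorem and Jordan's lemma let us move the integral to the positive imaginary axis, as one does for stable densities (Feller, 1971, Section XVII.6). Using (5) again,

$$\begin{aligned}
P(\Delta_{bG}>t)&=\frac1\pi\int_0^\infty e^{-ty}\,e^{-b\operatorname{Re}\Psi(iy)}\sin\{b\operatorname{Im}\Psi(iy)\}\,\frac{dy}y\\
&\le b\int_0^\infty e^{-ty}\int we^{-wy}\,\nu(dw)\,dy=bG(t).\qquad\square
\end{aligned}$$

We now turn to the scores. Let $B_{x,r}$ be the closed ball with center $x$ and radius $r$, and put $d\mu_j=\eta_j\,d\mu$. By the differentiation theorem for Radon measures (Mattila, 1995, Theorem 2.12 and Corollary 2.14), for $\mu$-almost all $x$,

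$$\frac{\mu_j(B_{x,r})}{\mu(B_{x,r})}\to\eta_j(x)\ \text{ for all }j,\qquad\frac{\mu(B_{x,r})}{\lambda(B_{x,r})}\to f(x)\in(0,\infty],\qquad r\downarrow0.\tag{6}$$

Here $1/f$ is the derivative of $\lambda$ with respect to $\mu$, so no density is assumed. The same limits hold for open balls, which are increasing unions of closed ones.

**LEMMA 4.** *Let $h\to0$ and $nh^d\to c\in(0,\infty]$, and let $x$ satisfy (6).*

(i) *If $cf(x)<\infty$, the scores $N_1(x),\dots,N_M(x)$ converge jointly in law to independent variables distributed as $S_{cf(x)\eta_j(x)}$, $1\le j\le M$.*

(ii) *If $cf(x)=\infty$, there are numbers $m_n$ such that $N_j(x)/m_n\to\eta_j(x)$ in probability for all $j$.*

**PROOF.** The set $D_w=\{y:K(\|y-x\|/h)>w\}$ is a ball with center $x$, possibly degenerate, of volume $h^dV(w)$.

(i) For $z_1,\dots,z_M\ge0$,

$$E\exp\Big\{-\sum_jz_jN_j(x)\Big\}=\Big\{1-\frac1n\sum_j\int_0^\infty z_je^{-z_jw}\,n\mu_j(D_w)\,dw\Big\}^n.\tag{7}$$

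By (6), $n\mu_j(D_w)\to cf(x)\eta_j(x)V(w)$. Since $f(x)<\infty$, the ratio $\mu(B_{x,r})/\lambda(B_{x,r})$ is bounded over all $r>0$, so $n\mu_j(D_w)$ is at most a constant times $V(w)$. Dominated convergence and (4) finish this case.

(ii) Here we follow the usual consistency argument (cf. Greblicki, Krzyżak and Pawlak, 1984). Let

$$m_n=n\int_0^\infty\mu(D_w)\,dw\ge nK(1)\mu(B_{x,h}).$$

Then $m_n\to\infty$ and $nh^d=O(m_n)$. Given $\epsilon>0$, choose $r>0$ such that $|\mu_j(D)-\eta_j(x)\mu(D)|\le\epsilon\mu(D)$ for all balls $D$ with center $x$ and radius at most $r$. This covers $D_w$ whenever $w\ge K(r/h)$. Hence

$$|EN_j(x)-\eta_j(x)m_n|\le\epsilon m_n+nK(r/h).$$

Monotonicity and integrability of $K$ give $K(r/h)=o(h^d)$, so the last term is $o(m_n)$. Finally, $\operatorname{Var}N_j(x)\le K(0)m_n$. $\square$

## 2. Main results.

The role of $c_k-1$ is played by

$$T(K)=\sup_{0<u<v}\frac{v-u}{u}\,P(S_u>S_v').\tag{8}$$

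This number does not change if $K$ is multiplied by a positive constant or its argument is rescaled.

For $0<b<\infty$ and a probability vector $\eta=(\eta_1,\dots,\eta_M)$, take independent variables distributed as $S_{b\eta_1},\dots,S_{b\eta_M}$. The index $J$ of the largest is a.s. unique. Put $\rho(b,\eta)=1-E\eta_J$ and $\rho(\infty,\eta)=1-\max_j\eta_j$.

**THEOREM 1.** *Let $h\to0$ and $nh^d\to c\in(0,\infty]$. For every distribution of $(X,Y)$,*

$$\lim_{n\to\infty}L_n=E\rho\big(cf(X),\eta(X)\big)\le\{1+T(K)\}R^*.$$

*For every finite $c$ and every $M\ge2$, $C(K)=1+T(K)$.*

**PROOF.** We have $L_n=E\{1-\eta_{\hat Y}(X)\}$. By Lemma 4 and the continuous mapping theorem, the conditional expectation given $X=x$ tends to $\rho(cf(x),\eta(x))$ for $\mu$-almost all $x$. Dominated convergence gives the limit.

For the inequality, fix $b<\infty$ and number the classes so that $\eta_1$ is largest. A class with $\eta_j=0$ is a.s. not chosen. Thus, by (8),

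$$\rho(b,\eta)-(1-\eta_1)\le\sum_{j:\,0<\eta_j<\eta_1}(\eta_1-\eta_j)\,P(S_{b\eta_j}>S'_{b\eta_1})\le T(K)\sum_{j\ne1}\eta_j.$$

So $\rho(b,\eta)\le\{1+T(K)\}(1-\max_j\eta_j)$. This also holds for $b=\infty$, and we may take expectations.

Conversely, let $c<\infty$ and $0<u<v$. Let $X$ be uniform on a cube of volume $c/(u+v)$. Let $Y$ be independent of $X$, equal to 2 with probability $p=u/(u+v)$ and to 1 otherwise. Then $R^*=p$ and

$$\lim L_n=p+(1-2p)P(S_u>S_v')=\Big\{1+\frac{v-u}uP(S_u>S'_v)\Big\}R^*.\qquad\square$$

**THEOREM 2.** *For every positive kernel,*

$$\max(s_*,\,s^*/8)\le T(K)\le\min(1,\,2s^*).$$

*If $V$ is convex, then $T(K)\le s^*$.*

**PROOF.** *Upper bounds in terms of $s^*$.* Split $S_v'$ into independent parts of intensities $u$ and $v-u$. This gives

$$P(S_u>S_v')=P(\Delta_{uV}>S_{v-u}),\tag{9}$$

with independent variables on the right. If $V$ is convex, apply Lemma 2 to $uV\le us^*G$, and then Lemma 3:

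$$P(\Delta_{uV}>t)\le P(\Delta_{us^*G}>t)\le us^*G(t).$$

By (9) and Lemma 1,

$$P(S_u>S_v')\le us^*\,EG(S_{v-u})=\frac{u}{v-u}\,s^*.\tag{10}$$

Hence $T(K)\le s^*$.

Without convexity, view $\Delta_{uV}$ as a sum of signed weights. Treat separately the event that some weight exceeds $t$, and apply Chebyshev's inequality to the sum of the other weights. By symmetry,

$$P(\Delta_{uV}>t)\le uV(t)+\frac u{t^2}\int_{(0,t]}w^2\,\nu(dw)=\frac{2u}{t^2}\int_0^twV(w)\,dw\le2us^*G(t),$$

since $wV(w)\le s^*wG(w)\le s^*tG(t)$ for $w\le t$. As in (10), $T(K)\le2s^*$.

*The bound $T(K)\le1$.* We show that $P(S_u>S_v')\le p=u/(u+v)$. This is a Poisson form of an inequality of Liggett (1977), and we use the circle argument of Katona (1972).

Give the points of a process of intensity $u+v$ independent uniform marks on a circle of length 1. Let $\Theta$ be the set of $\theta$ for which the points with marks in $[\theta,\theta+p)$ carry more than half of the total weight. The expected measure of $\Theta$ is $P(S_u>S_v')$. Two such arcs must intersect. So if $\theta_0\in\Theta$, then $\Theta\subset(\theta_0-p,\theta_0+p)$, and for $0<y<p$ at most one of $\theta_0+y-p$ and $\theta_0+y$ belongs to $\Theta$. Thus $\Theta$ has measure at most $p$.

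*Lower bounds.* The sum $S_u$ exceeds $t$ if one of its terms does, so $P(S_u>t)\ge1-e^{-uV(t)}$. Letting $u\downarrow0$ in (8) and using Fatou's lemma, we get

$$T(K)\ge v\,EV(S_v),\qquad\text{all }v>0.\tag{11}$$

By Lemma 1, $vE\{G(S_v)I_{[S_v\le\epsilon]}\}\ge1-vG(\epsilon)$. Therefore

$$T(K)\ge\{1-vG(\epsilon)\}\inf_{t\le\epsilon}V(t)/G(t).$$

Letting $v\downarrow0$ and then $\epsilon\downarrow0$ gives $T(K)\ge s_*$.

Next, since $w\mapsto w/(w+t)$ is increasing and subadditive,

$$P(S_v\ge t)\le2E\{S_v/(S_v+t)\}\le2vG(t).$$

With $v=1/\{4G(t)\}$, (11) gives $T(K)\ge vV(t)/2=V(t)/\{8G(t)\}$. $\square$

The bounds $s_*$ and $s^*$ coincide for a natural class of kernels. For $0<a<1$ put $\sigma_a=\sin(\pi a)/(\pi a)$, and recall that

$$\int_0^\infty\frac{y^{-a}}{(1+y)^2}\,dy=\Gamma(1-a)\Gamma(1+a)=\frac1{\sigma_a}>1.\tag{12}$$

**THEOREM 3.** *Let $0<a<1$.*

(i) *If $K(r)^{-a}$ is a concave function of $r^d$, then $T(K)\le\sigma_a$.*

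(ii) *If $r^{d/a}K(r)$ has a finite positive limit as $r\to\infty$, then $T(K)\ge\sigma_a$.*

**PROOF.** (i) Write $K(r)^{-a}=\phi(\omega r^d)$. The function $\phi$ is positive, concave, nondecreasing and unbounded, hence strictly increasing. Let $\psi$ be its inverse on $(\phi(0+),\infty)$, and let $\psi=0$ on $[0,\phi(0+)]$. Then $\psi$ is convex and nondecreasing, $\psi(0)=0$, and $V(t)=\psi(t^{-a})$. In particular $V$ is convex. By (3), (12) and Jensen's inequality for the probability density $(1+y)^{-2}$,

$$G(t)\ge\psi(t^{-a}/\sigma_a)\ge\psi(t^{-a})/\sigma_a=V(t)/\sigma_a.$$

Thus $T(K)\le s^*\le\sigma_a$.

(ii) The function $t^aV(t)$ is bounded and has a positive limit $\kappa$ as $t\downarrow0$. By (3), (12) and dominated convergence, $t^aG(t)\to\kappa/\sigma_a$. Thus $T(K)\ge s_*=\sigma_a$. $\square$

**REMARK 1.** The bound in (ii) comes from letting $u\downarrow0$ and then $v\downarrow0$. The corresponding distributions are widely spread and almost noiseless. For the $k$-nearest neighbor estimate, by contrast, the worst noise level tends to $1/2$ as $k\to\infty$ (Devroye, 1981, Remark 1).

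**REMARK 2.** A constant near 1 requires a heavy tail, even for irregular kernels. Precisely, if $K(r)=O(r^{-d/a})$ with $0<a<1$, then $T(K)\ge(1-a)/12$. Indeed, $V(ty)\le s^*\max(1,1/y)G(t)$, so

$$\{tG(t)\}'=\int_0^\infty V(ty)\frac{2y}{(1+y)^3}\,dy\le\frac32s^*G(t).$$

Hence $tG(t)\ge G(1)t^{3s^*/2}$ for $t\le1$. But $V(t)=O(t^{-a})$, so $tG(t)=O(t^{1-a})$ by (3). It follows that $1-a\le3s^*/2\le12\,T(K)$. For comparison, $\sigma_a\le(4/\pi)(1-a)$.

The last result of this section shows that the order of the bandwidth in (2) cannot be reduced.

**THEOREM 4.** *If $\liminf nh^d=0$, then for every $p\in(0,1/2)$ there is a distribution with $R^*=p$ and*

$$\limsup_{n\to\infty}L_n\ge\{1+(1-2p)/e\}R^*.$$

**PROOF.** We construct $\mu$ on a Cantor set. Level $k$ consists of $m_k^d$ cubes of side $\ell_k$, each of mass $m_k^{-d}$. Start with $m_0=\ell_0=1$.

Given level $k-1$, choose $n_k>n_{k-1}$ and a multiple $m_k$ of $m_{k-1}$ such that, with $g_k=\ell_{k-1}m_{k-1}/m_k$,

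$$|n_km_k^{-d}-1|\le1/k,\qquad h(n_k)\le g_k/(k+1).$$

This is possible because $n^{1/d}h\to0$ along a subsequence. Divide each cube of level $k-1$ into cubes of side $g_k$, and in each of these keep the concentric cube of side $\ell_k=h(n_k)$. These nested families define $\mu$. Let $Y$ be independent of $X$, equal to 2 with probability $p$ and to 1 otherwise.

Take $n=n_k$ and any $x$ in the support of $\mu$. The centers of the cubes of level $k$ are $g_k$-separated in the maximum norm. So the expected total weight of the sample points outside the cube containing $x$ is at most a constant times

$$\sum_{i\ge1}i^{d-1}K\big(ig_k/(2\ell_k)\big)\le\sum_{i\ge1}i^{d-1}K\big(i(k+1)/2\big),$$

which tends to 0 by dominated convergence. With probability tending to $p/e$, the cube containing $x$ holds exactly one sample point and that point has label 2. Its weight is at least $K(\sqrt d)$. Hence $\liminf_kP(\hat Y=2)\ge p/e$. Since $L_n=p+(1-2p)P(\hat Y=2)$, the theorem follows. $\square$

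## 3. Examples.

*Kernels of bounded support.* Devroye's argument for the sphere estimate applies to any kernel with $K(r_0)=0$ for some $r_0$. Let $X$ be uniform on the unit cube, and let $Y$ be independent of $X$ with $P(Y=2)=1-p$, $p<1/2$. Then $R^*=p$, and $\hat Y=1$ whenever all scores vanish. Under (2), $\liminf L_n\ge(1-p)\exp(-c\omega r_0^d)$. Letting $p\downarrow0$ gives $C(K)=\infty$. Together with Theorems 1 and 2, this shows that every kernel has either $C(K)=\infty$ or $1<C(K)\le2$.

*The Gaussian and Laplace kernels.* For $K(r)=\exp(-r^\gamma)$ we have $V(t)=\omega\log^{d/\gamma}(1/t)$ for $t<1$. The ratio $V(ty)/V(t)$ tends to 1 as $t\downarrow0$, and it is at most $(1+|\log y|)^{d/\gamma}$ for $t\le1/e$. By (3), $s_*=1$. Hence $C(K)=2$, the constant of the single nearest neighbor.

*The Student and Cauchy kernels.* These are the case $\gamma=2$ of the following result.

**THEOREM 5.** *Let $K(r)=(1+r^\gamma)^{-\beta/\gamma}$ with $0<\gamma\le d<\beta$, let $a=d/\beta$, and let $h\to0$. Then*

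$$\limsup_{n\to\infty}L_n\le\Big(1+\frac{\sin\pi a}{\pi a}\Big)R^*\tag{13}$$

*for all distributions, provided that $\liminf nh^d>0$. Under (2) the limit exists and the constant is the smallest possible. If $X$ has a density, (13) holds for every sequence $h\to0$.*

**PROOF.** With $y=r^d$ we have $K^{-a}=(1+y^{\gamma/d})^{d/\gamma}$. Its derivative $(1+y^{-\gamma/d})^{d/\gamma-1}$ is nonincreasing. Also $r^\beta K(r)\to1$. By Theorem 3, $T(K)=\sigma_a$. The first two statements follow from Theorem 1, applied along subsequences on which $nh^d$ converges in $(0,\infty]$.

It remains to treat a density when $\tau_n=n^{1/d}h\to0$. Put $K_\tau(r)=(\tau^\gamma+r^\gamma)^{-\beta/\gamma}$. For $\tau>0$ this equals $\tau^{-\beta}K(r/\tau)$, so $T(K_\tau)=\sigma_a$. Our estimate coincides with the one that uses kernel $K_{\tau_n}$ and bandwidth $n^{-1/d}$.

As $\tau\downarrow0$, the function $V$ of $K_\tau$ increases to $\omega w^{-a}$, which is integrable against $e^{-zw}$ for $z>0$. Since $f(x)<\infty$ for $\mu$-almost all $x$, dominated convergence still applies in (7). The scores therefore converge in law to independent Poisson sums formed with $K_0(r)=r^{-\beta}$, at intensities $f(x)\eta_j(x)$. At positive intensities these sums are finite and atomless, and they are the increasing limits of the sums formed with $K_\tau$. By Fatou's lemma they satisfy $P(S_u>S_v')\le\sigma_au/(v-u)$. The proof of Theorem 1 now gives (13). $\square$

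For the Cauchy kernel $(1+r^2)^{-(d+1)/2}$, $d\ge2$, Theorem 5 gives

$$C(K)=1+\frac{d+1}{\pi d}\,\sin\frac{\pi}{d+1}<1+\frac1d.$$

This is about $1.41$ for $d=2$, $1.30$ for $d=3$ (already below $c_3$), and $1.10$ for $d=10$. As $d\to\infty$, the $k$-nearest neighbor estimate needs $k\sim\alpha^2d^2$ to match it.

**REMARK 3.** For $d=1$, Theorem 5 covers $(1+r)^{-\beta}$ but not the Student kernel, whose function $V$ is then not convex. Theorems 1, 2 and 3(ii) still apply to that kernel, but we have not determined its exact constant.

## REFERENCES

BARZILAI, D., KORNOWSKI, G. and SHAMIR, O. (2025). Beyond benign overfitting in Nadaraya-Watson interpolators. arXiv:2502.07480.

BIRNBAUM, Z. W. (1948). On random variables with comparable peakedness. *Ann. Math. Statist.* **19** 76–81.

COVER, T. M. and HART, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13** 21–27.

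DEVROYE, L. (1981). On the asymptotic probability of error in nonparametric discrimination. *Ann. Statist.* **9** 1320–1327.

DEVROYE, L., GYÖRFI, L. and KRZYŻAK, A. (1998). The Hilbert kernel regression estimate. *J. Multivariate Anal.* **65** 209–227.

DEVROYE, L. and WAGNER, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* **8** 231–239.

DHARMADHIKARI, S. and JOAG-DEV, K. (1988). *Unimodality, Convexity, and Applications.* Academic Press, Boston.

DHILLON, H. S., GANTI, R. K., BACCELLI, F. and ANDREWS, J. G. (2012). Modeling and analysis of K-tier downlink heterogeneous cellular networks. *IEEE J. Sel. Areas Commun.* **30** 550–560.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

GREBLICKI, W., KRZYŻAK, A. and PAWLAK, M. (1984). Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.* **12** 1570–1575.

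KATONA, G. O. H. (1972). A simple proof of the Erdős–Chao Ko–Rado theorem. *J. Combin. Theory Ser. B* **13** 183–184.

LAMPERTI, J. (1958). An occupation time theorem for a class of stochastic processes. *Trans. Amer. Math. Soc.* **88** 380–387.

LAST, G. and PENROSE, M. (2018). *Lectures on the Poisson Process.* Cambridge Univ. Press.

LIGGETT, T. M. (1977). Extensions of the Erdős–Ko–Rado theorem and a statistical application. *J. Combin. Theory Ser. A* **23** 15–21.

MATTILA, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge Univ. Press.

SATO, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge Univ. Press.

SPECHT, D. F. (1990). Probabilistic neural networks. *Neural Networks* **3** 109–118.

SPIEGELMAN, C. and SACKS, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* **8** 240–246.
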